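\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\XV}{X^{\mathcal V}}
\newcommand{\XO}{X^{\mathcal O}}
\newcommand{\ZO}{Z^{\mathcal O}}
\newcommand{\XY}{X^{\mathcal Y}}
\newcommand{\ZY}{Z^{\mathcal Y}}
\newcommand{\ow}{\overline{\omega}}
\newcommand{\Od}{O_{\prec}}

\title{\textbf{A Short Proof of Consistency and Asymptotic Normality for a Joint Model of Informative Visiting and Observation Processes}}
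\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A biomarker appears in an electronic health record only if the patient visits and a test is ordered, and both events may depend on unmeasured health. Yang, Shi and Mukherjee (2026) model the two selections with a shared Gaussian latent variable. They state that their three-stage estimator is consistent and asymptotically normal, provided that a Laplace approximation has negligible error. We give a short, self-contained proof. Every step of the algorithm is a smooth map, a sum over visits, an average over subjects, or the solution of an equation. One elementary moment bound shows that all four operations preserve a first-order expansion, so no martingale theory, empirical process theory or Laplace expansion is needed. With exact posterior expectations, the conclusions hold without the proviso. With the Laplace approximation, they hold if and only if an explicit error vector vanishes. An example shows that this condition cannot be dropped.
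\end{abstract}

\section{Introduction}

In a designed study, the investigator decides when a biomarker is measured. In electronic health record (EHR) data, the patient decides when to visit and the clinician decides whether to test. If these decisions depend on the patient's underlying health, the recorded values are selected twice. The first selection is called informative presence and the second informative observation.

\citet{liang} corrected for the first selection by conditioning on the number of visits and adding a posterior mean of the frailty to the regression. \citet{du} added a model for the second selection based on measured covariates. \citet{ysm}, henceforth YSM, let one Gaussian latent variable drive visiting, observation and the outcome. Their main results, Theorems 4.1 and 4.2, assert consistency and asymptotic normality of the resulting estimator, called GIVEHR. Their proof, the only one we know of, passes through eleven lemmas and three propositions. It uses martingale decompositions, uniform laws of large numbers, counting-process asymptotics, Laplace expansions and Fr\'echet derivatives.

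This paper makes two contributions. First, we prove both theorems from three elementary lemmas. The algorithm evaluates its functions only at sampled subjects and sampled visit times. There are polynomially many such points, and visit counts have moments of every order, so a union bound gives all the uniformity required. A first-order expansion can then be carried through the algorithm line by line, with one rule serving all three stages.

Second, the proof settles the role of the Laplace approximation. YSM define their weights by exact posterior expectations, compute them by a Laplace approximation, and add the proviso that the error is asymptotically negligible. We treat both versions at once. The exact version needs no proviso. For the Laplace version, we identify the weakest proviso under which the theorems hold. Read with no proviso at all, the Laplace statements are false, as we show by example.

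Sections~\ref{sec:model} and~\ref{sec:est} describe the model and the estimator. Section~\ref{sec:asy} states the results, Section~\ref{sec:existing} relates the argument to earlier work, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the Supplementary Material that follows the references.

\section{Method}\label{sec:model}

\subsection{Model Specification}

We describe one subject and omit the subject index. Let $\cX$ collect a censoring time $C\le\tau$, baseline covariates $\XV$, and covariate paths $\XO(\cdot)$ and $\XY(\cdot)$. Let $\ZO$ and $\ZY$ be nonempty subvectors of $\XO$ and $\XY$, and let $U\sim\mathcal N(0,1)$ be latent. A subscript $0$ marks a true parameter value.

Given $(\cX,U)$, visits form a Poisson process $N$ with mean measure
\[
\I(t\le C)\exp(\gamma_0^\top\XV+\sigma_0U-\sigma_0^2/2)\dd\Lambda_0(t),
\]
where $\Lambda_0$ is absolutely continuous and otherwise unspecified. Put $m=N(\tau)$ and $\nu=\exp(\gamma_0^\top\XV)\Lambda_0(C)$. At a visit, the recording indicator $R(t)$ equals one with probability $\Phi\{\alpha_0^\top\XO(t)+q^\top\ZO(t)\}$, where $q\mid U\sim\mathcal N(\delta_0U,\Sigma_{q,0})$. The biomarker is
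\[
Y(t)=g_0(t)+\beta_0^\top\XY(t)+b^\top\ZY(t)+\varepsilon(t),\qquad b\mid U\sim\mathcal N(\theta_0U,\Sigma_b),
\]
with Gaussian errors $\varepsilon(t)$. The baseline $g_0$, written $\beta_0(t)$ by YSM, is any $\Lambda_0$-integrable function. The target is $\psi_0=(\beta_0^\top,\theta_0^\top)^\top$.

\subsection{Assumptions}

Write $\xi=(\alpha,\delta,\operatorname{vech}\Sigma_q)$ and
\[
d(t)=\{1+\ZO(t)^\top\Sigma_q\ZO(t)\}^{1/2},\qquad
a(t)=\frac{\alpha^\top\XO(t)}{d(t)},\qquad
c(t)=\frac{\delta^\top\ZO(t)}{d(t)}.
\]
From Assumptions 2.1--2.3 of YSM, as spelled out in their Section S1, we use only the following.

\begin{assumption}[Conditional structure]\label{as:model}
The latent variable $U$ is independent of $\cX$. At each visit time $t$, with $a$ and $c$ evaluated at $\xi_0$,
\begin{align}
\pr\{R(t)=1\mid\cX,U,N\}&=\Phi\{a(t)+c(t)U\},\label{eq:R}\\
Y(t)&=g_0(t)+\beta_0^\top\XY(t)+U\theta_0^\top\ZY(t)+\widetilde\varepsilon(t),\label{eq:Y}
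\end{align}
where $\widetilde\varepsilon(t)$ has mean zero and bounded variance given $(\cX,U,N,R)$.
\end{assumption}

\section{Three-Stage Estimation}\label{sec:est}

Let $\Pn$ denote the average over the $n$ subjects. Time integrals run over $[0,\tau]$, and time arguments are often omitted.

\subsection{Stage 1: Visiting Process}

Put $\widehat S_k(t,\gamma)=\Pn\{\I(t\le C)\exp(\gamma^\top\XV)(\XV)^{\otimes k}\}$. The estimator $\widehat\gamma$ is the root of
\[
\widehat G(\gamma)=\Pn\int\{\XV-\widehat S_1(t,\gamma)/\widehat S_0(t,\gamma)\}\dd N(t).
\]
The remaining estimators of this stage are
\begin{equation}\label{eq:stage1}
\widehat\Lambda(x)=\Pn\int\frac{\I(t\le x)}{\widehat S_0(t,\widehat\gamma)}\dd N(t),\quad
\widehat\nu=e^{\widehat\gamma^\top\XV}\widehat\Lambda(C),\quad
\widehat\sigma^2=\log\max\Bigl\{1,\frac{\Pn(m^2-m)}{\Pn\widehat\nu^2}\Bigr\}.
\end{equation}
Given $(\cX,m)$, the posterior density of $U$ is proportional to $e^{L(u)}$, where
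\[
L(u)=m\sigma u-\rho e^{\sigma u}-u^2/2,\qquad \rho=\nu e^{-\sigma^2/2}.
\]
Under the \emph{exact rule}, $Q$ denotes this posterior. Under the \emph{Laplace rule}, $Q=\mathcal N(\mu,s^2)$, where $\mu$ is the unique maximizer of $L$ and $s^2=-1/L''(\mu)$.

\subsection{Stage 2: Observation Process}

Under either rule, define
\[
\ow=\int_{\mathbb R}\Phi(a+cu)\,Q(\mathrm du),\qquad
\kappa=\frac1{\ow}\int_{\mathbb R}u\,\Phi(a+cu)\,Q(\mathrm du).
\]
Under the Laplace rule these Gaussian integrals give the formulas that YSM compute:
\begin{equation}\label{eq:closed}
\ow=\Phi(k),\qquad
\kappa=\mu+\frac{cs^2}{(1+c^2s^2)^{1/2}}\frac{\Phi'(k)}{\Phi(k)},\qquad
k=\frac{a+c\mu}{(1+c^2s^2)^{1/2}}.
\end{equation}
With $(\widehat\nu,\widehat\sigma)$ inserted in $Q$, the estimator $\widehat\xi$ maximizes
\[
\widehat\ell(\xi)=\Pn\int\{R\log\ow+(1-R)\log(1-\ow)\}\dd N
\]
over a set $\Xi$ on which $\Sigma_q$ is positive semidefinite. Let $\ell(\xi)$ be the same expression with $\E$ in place of $\Pn$ and $(\nu,\sigma_0)$ in place of $(\widehat\nu,\widehat\sigma)$.

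\subsection{Stage 3: Longitudinal Outcome Model}

Define
\begin{equation}\label{eq:pVH}
p(t)=\ow(t)\,\I(t\le C)\frac{m}{\Lambda_0(C)},\qquad
V(t)=\begin{pmatrix}\XY(t)\\ \kappa(t)\ZY(t)\end{pmatrix},\qquad
H(t)=V(t)-\frac{\E\{p(t)V(t)\}}{\E p(t)}.
\end{equation}
Let $\widehat p,\widehat V,\widehat H$ be their sample versions, with the estimates of Stages 1 and 2 inserted and $\E$ replaced by $\Pn$. The estimator $\widehat\psi=(\widehat\beta^\top,\widehat\theta^\top)^\top$ solves
\begin{equation}\label{eq:EE}
\Pn\int\widehat H\,(Y-\psi^\top\widehat V)R\dd N=0.
\end{equation}

\section{Asymptotic Properties of $(\widehat\beta,\widehat\theta)$}\label{sec:asy}

We keep YSM's labels for the regularity conditions and list the parts that we use. Fix one of the two rules.
\begin{enumerate}[label=(C\arabic*),itemsep=1pt]
\item The subjects are independent and identically distributed.
\item All covariates are jointly measurable and uniformly bounded, and $\pr(C=\tau)>0$.
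\item The parameter $\gamma_0$ is identifiable, that is, $\var(\XV)$ is nonsingular, and $\widehat\gamma\to\gamma_0$ in probability.
\item The set $\Xi$ is compact, and $\ell$ has a unique maximizer $\xi_*$ in $\Xi$. This point is interior, and $\ell''(\xi_*)$ is nonsingular. Under the exact rule, $\xi_*=\xi_0$.
\item The variable $\nu$ lies between two positive constants.
\item The matrix $W=\E\int HV^\top R\dd N$ is nonsingular.
\end{enumerate}
From now on, $\ow,\kappa,p,V,H$ are evaluated under the chosen rule at $(\gamma_0,\Lambda_0,\sigma_0,\xi_*)$. A superscript $\circ$ denotes the exact rule at the true parameters.

Condition (C5) is the hypothesis of YSM's lemma on the Laplace approximation. YSM take $\xi_*=\xi_0$ under the Laplace rule too, which we do not need. We also omit their requirement that $\ow$ be bounded away from $0$ and $1$, which fails for large $m$ whenever $\delta_0^\top\ZO\ne0$.

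The approximation error enters only through the vector
\begin{equation}\label{eq:Delta}
\Delta=\E\int H\bigl\{g_0\,(p^\circ-p)+(\kappa^\circ-\kappa)\,p^\circ\,\theta_0^\top\ZY\bigr\}\dd\Lambda_0,
\end{equation}
which is zero under the exact rule. Put $\psi_*=\psi_0+W^{-1}\Delta$.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumption~\ref{as:model} and \textup{(C1)--(C6)}, $\widehat\psi\to\psi_*$ in probability. Thus $\widehat\psi$ is consistent for $\psi_0$ under the exact rule. Under the Laplace rule, it is consistent if and only if $\Delta=0$.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose also that $\int g_0^2\dd\Lambda_0<\infty$. Then, under either rule,
\[
\sqrt n\,(\widehat\psi-\psi_*)\xrightarrow{d}\mathcal N\{0,\;W^{-1}\Gamma(W^{-1})^\top\},
\]
where $\Gamma$ is the finite variance of the function $\phi$ in \eqref{eq:phi}. In particular, the limit holds with centering $\psi_0$ under the exact rule, and under the Laplace rule when $\Delta=0$.
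\end{theorem}

Square integrability of $g_0$ makes $\Gamma$ finite, a property that YSM take for granted.

The two theorems contain those of YSM with their proviso. Indeed, suppose that the average approximation error $\Pn\int(|\ow-\ow^\circ|+|\kappa-\kappa^\circ|)\dd N$ tends to zero. By the law of large numbers its expectation is zero, so $\Delta=0$. By Theorem~\ref{thm:cons}, every other proviso that yields consistency must also imply $\Delta=0$. Some proviso is necessary.

\begin{proposition}[The proviso cannot be dropped]\label{prop:ex}
There is a model satisfying Assumptions \textup{2.1--2.3} and conditions \textup{(C1)--(C6)} of YSM, with $\sigma_0>0$, in which the Laplace rule has $\Delta\ne0$ and is therefore inconsistent.
\end{proposition}

YSM's Section S4 offers the further condition $\Pn s^2\to0$ to make the error negligible. This condition cannot hold under (C1), since $\Pn s^2\to\E s^2>0$.

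\begin{remark}[The variance formula]
Our $W$ and $\Gamma$ are those of YSM, with two corrections. First, YSM write $W$ with the compensator of $N$ in place of $N$, and then evaluate it as $\E\int HH^\top p\dd\Lambda_0$. This is the value of our $W$ under the exact rule, by \eqref{eq:mean} below. We keep $N$ because $H$ depends on $m$ and is not predictable. Second, their expansion of $\widehat\xi$ treats the Stage 1 estimates as known, whereas ours includes their sampling error.
\end{remark}

\section{Existing Methods}\label{sec:existing}

\subsection{Estimating Equations for Irregular Visits}

Stage 1 uses the score of \citet{ag}, and the centering in Stage 3 goes back to \citet{ly}. Conditioning on the visit count is the idea of \citet{liang}. The identity \eqref{eq:mean}, which locates the limit, is YSM's extension of that idea to informative observation. We derive it again, keeping the exact and approximate posteriors apart.

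\subsection{Expansions of Plug-in Estimators}

The tools behind our simplification are classical. Expansion in the centered empirical measure and the smallness of degenerate second-order terms go back to \citet{vm} and \citet{hoeffding}. \citet[Section 8]{nm} apply such a projection to two-step estimators. The device of conceding a factor $n^\epsilon$, so that high moments and a union bound give uniformity, is the stochastic domination of \citet{eky}. \citet{luedtke} obtains influence functions by composing differentiable primitives. Lemma~\ref{lem:rules} is in the same spirit, but it expands the sample quantities themselves. Our contribution is to combine these tools into one rule that covers the whole GIVEHR algorithm.

\subsection{Laplace Approximations}

It is well known in mixed models that the accuracy of the Laplace approximation depends on the information per subject, and does not improve merely by adding subjects \citep{vonesh,joe,sb}. Proposition~\ref{prop:ex} is an instance of this phenomenon. Its proof uses the familiar ordering of the mean and mode of a skewed density.

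\section{Discussion}\label{sec:disc}

Two questions remain. The first is the size of $W^{-1}\Delta$ in applications. The simulations of YSM show little bias under correct specification, and our example says nothing to the contrary about those designs. The exact rule removes the asymptotic bias at the cost of one-dimensional integrals, whatever the dimension of the random effects.

The second concerns YSM's extension in which recording depends on earlier recordings. Their theorems do not cover it, and neither do ours. Lemma~\ref{lem:rules} may apply there, but one would need derivative bounds for the filtering recursion.

\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Notation}

Let $O_1,\dots,O_n$ be the subjects' records, with common law $P$, and let $O$ be a generic record. Set $R(t)=0$ away from visit times, and put $\D=\Pn-P$. The letter $K$ denotes a constant that may change at each occurrence. We freely discard events whose probability tends to zero.

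An \emph{array} is a random scalar, vector or matrix indexed by $z=(o,o',t)$, that is, by two records and a time. It need not depend on all, or any, of these indices. We call $z$ a \emph{sample point} if $o$ and $o'$ are among the $O_i$, and $t$ is zero or a visit time of some sampled subject. An array is $\Od(r_n)$ if its maximum norm over the sample points is $O_p(n^\epsilon r_n)$ for every $\epsilon>0$. These orders add and multiply in the usual way.

A nonrandom measurable function of several records and a time is \emph{tame} if it is bounded, uniformly in time, by a polynomial in the visit counts of those records. By (C5), $m$ is mixed Poisson with mean at most a constant times a lognormal variable, so it has all moments. Tameness is therefore preserved by sums, by products, and by integration against $P$ or $\mathrm dN$.

An array $\widehat A$ is \emph{linearizable}, with limit $A$, if there are tame functions $A$ and $\dot A$ such that
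\[
\widehat A(z)=A(z)+\D\dot A(z;\cdot)+\Od(n^{-1}).
\]
A tame function is linearizable with $\dot A=0$.

\section{Preliminary Lemmas}

Write $\D^kf$ for the integral of $f$ against $\D$ in each of its last $k$ arguments.

\begin{lemma}[Moment bound]\label{lem:moment}
If $f(z;x_1,\dots,x_k)$ is tame and $k\in\{0,1,2\}$, then $\D^kf=\Od(n^{-k/2})$. Also, $\D^2f=O_p(n^{-1})$ for any $f(x_1,x_2)$ such that $f(O_1,O_2)$ and $f(O_1,O_1)$ are square integrable.
\end{lemma}

\begin{proof}
Take $f$ scalar. Centering $f$ under $P$ in each $x$-argument does not change $\D^kf$ or the hypotheses. After centering,
\[
\D^kf(z)=n^{-k}\sum_{j_1,\dots,j_k}f(z;O_{j_1},\dots,O_{j_k}).
\]
Fix an even integer $v$ and three subjects $i,j,l$. Expand $\sum_t\{\D^kf(O_i,O_j,t)\}^v$, where $t$ runs over zero and the visits of subject $l$. Apart from the factor $n^{-kv}$, this gives one term for each list of $kv$ subject labels. By tameness, these terms have uniformly bounded expectations.

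A term has mean zero if some label outside $\{i,j,l\}$ occurs exactly once. Each remaining list contains at most $kv/2$ distinct labels outside $\{i,j,l\}$, so there are $O(n^{kv/2})$ such lists. Summing over $i,j,l$ gives
\[
\E\max_z|\D^kf(z)|^v=O(n^{3-kv/2}).
\]
Take $v>3/\epsilon$ and apply Markov's inequality. For the last assertion, the same count with $k=v=2$ and no $z$ gives $\E(\D^2f)^2=O(n^{-2})$.
\end{proof}

In particular, a linearizable array satisfies $A=\Od(1)$ and $\widehat A-A=\Od(n^{-1/2})$.

\begin{lemma}[Four operations]\label{lem:rules}
Let $\widehat A$ be linearizable with limit $A$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item \emph{Smooth maps.} Let $F(z,x)$ be nonrandom and twice continuously differentiable in $x$ on the ball $|x-A(z)|\le r$, where $r>0$ is fixed. Suppose that $F$ and its first two derivatives have a tame bound there. Then $F(z,\widehat A)$ is linearizable with limit $F(z,A)$.
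\item \emph{Sums over visits.} The integral $\int\widehat A\dd N$ over the visits of $o$ is linearizable with limit $\int A\dd N$.
\item \emph{Averages.} The average $n^{-1}\sum_i\widehat A(O_i,o',t)$ is linearizable with limit $\E A(O,o',t)$.
\item \emph{Roots.} Let $\widehat G$ be a random function on a ball around $\vartheta_*$, with second derivatives uniformly $O_p(1)$. Suppose that $\widehat G(\vartheta_*)$ and $\widehat G'(\vartheta_*)$ are linearizable, with limits $0$ and a nonsingular matrix $J$. Then any root $\widehat\vartheta$ of $\widehat G$ that tends to $\vartheta_*$ in probability is linearizable with limit $\vartheta_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\widehat A-A=\Od(n^{-1/2})$, Taylor's theorem gives
\[
F(z,\widehat A)=F(z,A)+\D\{\partial_xF(z,A)\dot A\}+\Od(n^{-1}).
\]

(b) Sum the expansion over the visits of $o$, whose number is $\Od(1)$.

(c) Substituting $\Pn=P+\D$ shows that the average equals
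\[
\E A(O,o',t)+\D\bigl\{A(\cdot,o',t)+\E\dot A(O,o',t;\cdot)\bigr\}+\D^2\dot A+\Od(n^{-1}),
\]
where $\D^2$ acts on the first and last arguments of $\dot A$. By Lemma~\ref{lem:moment}, $\D^2\dot A=\Od(n^{-1})$.

(d) With $h=\widehat\vartheta-\vartheta_*$, Taylor's theorem gives
\[
0=\widehat G(\vartheta_*)+\{J+\Od(n^{-1/2})+O_p(|h|)\}h.
\]
Since $h=o_p(1)$, this first gives $h=\Od(n^{-1/2})$, and then $h=-J^{-1}\widehat G(\vartheta_*)+\Od(n^{-1})$.
\end{proof}

Part (a) covers sums and products, and also quotients whose denominator has a limit bounded away from zero. The next lemma shows that it covers the posterior quantities.

\begin{lemma}[Smoothness of the posterior quantities]\label{lem:smooth}
Let $(a,c,\rho,\sigma)$ range over a compact subset of $\mathbb R^2\times(0,\infty)^2$. Under either rule, $\log\ow$, $\log(1-\ow)$ and $\kappa$ are smooth in these variables. Each of them, and each of their partial derivatives, is bounded by a polynomial in $m$.
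\end{lemma}

\begin{proof}
Replacing $(a,c)$ by $(-a,-c)$ turns $\ow$ into $1-\ow$, so it suffices to treat $\log\ow$ and $\kappa$. The ratio $\chi=\Phi'/\Phi$ satisfies $0<\chi(x)\le K(1+|x|)$ and $\chi'=-\chi\,(x+\chi)$. Hence $\log\Phi$ and all its derivatives grow at most polynomially.

\emph{Laplace rule.} The mode solves $\mu=\sigma(m-\rho e^{\sigma\mu})$. Therefore
\[
-\sigma\rho\le\mu\le\sigma m,\qquad \rho e^{\sigma\mu}\le m+\rho,\qquad s^2=(1+\sigma^2\rho e^{\sigma\mu})^{-1}\le1.
\]
By implicit differentiation, every derivative of $\mu$ or $s^2$ is a polynomial in $m,\mu,e^{\sigma\mu},s^2,\rho,\sigma$. The claim follows from \eqref{eq:closed}.

\emph{Exact rule.} Put $F(u)=\Phi(a+cu)e^{L(u)}$ and $I_j=\int_{\mathbb R}u^jF\dd u$. Then $\ow=I_0(a,c)/\{2I_0(0,0)\}$ and $\kappa=I_1/I_0$. Integration over $[0,1]$ gives $I_0\ge1/K$. The bound $F\le e^{m\sigma u-u^2/2}$ gives $\log I_0\le K(1+m)^2$ and justifies differentiation under the integral.

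Each parameter derivative of $F$ is bounded by $K(1+m)^Kw^KF$, where $w=1+|u|+e^{\sigma u}$. Each derivative of $\log I_0$ or $I_1/I_0$ is a polynomial in ratios of the form $(\text{derivative of }I_j)/I_0$. It therefore suffices to bound $I_0^{-1}\int w^vF\dd u$ by a polynomial in $m$, for each $v$.

On the set $\{u:1<e^{\sigma u}\le(2m/\rho)^2\}$ we have $w\le K(1+m)^2$. Off this set we have $m\sigma u\le\rho e^{\sigma u}$, because $\log x\le2\sqrt x$, and so $F\le e^{-u^2/2}$. Thus
\[
I_0^{-1}\int_{\mathbb R}w^vF\dd u\le K(1+m)^{2v}+K\int_{\mathbb R}w^ve^{-u^2/2}\dd u.\qedhere
\]
\end{proof}

\section{Proofs of Main Theorems}

\subsection{Expansion of the Three Stages}\label{sec:stages}

We show that $\widehat p$, $\widehat V$ and $\widehat H$ are linearizable with limits $p$, $V$ and $H$. The letters (a)--(d) refer to Lemma~\ref{lem:rules}.

Note first that $\sigma_0>0$. Otherwise both rules give $Q=\mathcal N(0,1)$, and $\ell$ depends on $(\delta,\Sigma_q)$ only through $\Sigma_q+\delta\delta^\top$. An interior maximizer would then not be unique, contrary to (C4).

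\paragraph{Stage 1.}
By (c), $\widehat S_k(t,\gamma_0)$ is linearizable. Call its limit $S_k(t)$; by (C2), $\inf_tS_0(t)>0$. Hence $\widehat G(\gamma_0)$ and $\widehat G'(\gamma_0)$ are linearizable by (a)--(c). Since $\E\{\mathrm dN(t)\mid\cX\}=\I(t\le C)\exp(\gamma_0^\top\XV)\dd\Lambda_0(t)$, their limits are
\[
0\qquad\text{and}\qquad-\int(S_2-S_1S_1^\top/S_0)\dd\Lambda_0.
\]
The last integrand is positive semidefinite. By (C5), all subjects are at risk on an initial interval of positive $\Lambda_0$-measure, and there the integrand is positive definite by (C3). The entries of $\widehat G''$ are sums of weighted third central moments of $\XV$, and are bounded by $K\Pn m=O_p(1)$. So $\widehat\gamma$ is linearizable by (d).

Now apply (a)--(c) to \eqref{eq:stage1}, taking for $x$ the censoring time of $o'$. This shows in turn that $\widehat S_0(t,\widehat\gamma)$, $\widehat\Lambda(C)$, $\widehat\nu$ and $\widehat\sigma$ are linearizable, with limits $S_0(t)$, $\Lambda_0(C)$, $\nu$ and $\sigma_0$. The last step uses $\E(m^2-m)/\E\nu^2=\exp(\sigma_0^2)>1$, which makes the maximum inactive near the limit.

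\paragraph{Stage 2.}
By Stage 1 and (C5), the values $\widehat\sigma$ and $\widehat\nu_1,\dots,\widehat\nu_n$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Also, $a$, $c$ and their $\xi$-derivatives are bounded on the convex hull of $\Xi$. Lemma~\ref{lem:smooth} then has two consequences. First, by (a)--(c), $\widehat\ell(\xi)$ and its first two derivatives are linearizable at each fixed $\xi$, with limits $\ell(\xi)$ and its derivatives. Second, the derivatives of $\widehat\ell$ up to order three are bounded on that convex hull by $K\Pn(1+m)^K=O_p(1)$.

Pointwise convergence and this Lipschitz bound give $\sup_\Xi|\widehat\ell-\ell|\to0$ in probability. Hence $\widehat\xi\to\xi_*$ by (C4). Since $\xi_*$ is interior, $\widehat\xi$ is a root of $\widehat\ell'$ with probability tending to one, and it is linearizable by (d).

\paragraph{Stage 3.}
By (a) and Lemma~\ref{lem:smooth}, $\widehat p$ and $\widehat V$ are linearizable. On the event $\{C=\tau,\,m=1\}$, which has positive probability, Lemma~\ref{lem:smooth} gives $p(t)\ge1/K$ for all $t$. So $\inf_t\E p(t)>0$, and $\widehat H$ is linearizable by (c) and (a).

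Finally, (a)--(c) show that $\widehat W=\Pn\int\widehat H\widehat V^\top R\dd N$ is linearizable with limit $W$.

\subsection{Proof of Theorem~\ref{thm:cons} (Consistency)}

Given $(\cX,U,m)$, the unordered visit times are $m$ independent draws from $\mathrm d\Lambda_0/\Lambda_0(C)$ on $[0,C]$. This standard property of the Poisson process has two uses.

First, put $T=\int(1+|Y|)R\dd N$. For $j=1,2$, equation \eqref{eq:Y} and (C5) give
\[
\E(T^j\mid\cX,U,m)\le Km^j\Bigl(1+|U|^j+\int|g_0|^j\dd\Lambda_0\Bigr).
\]
Hence any polynomial in $m$ times $T$ is integrable. Under the hypothesis of Theorem~\ref{thm:clt}, it is square integrable.

Second, let $h$ be a function of $(\cX,m,t)$ for which the integrals below converge absolutely. Using \eqref{eq:R} and then averaging over the exact posterior of $U$, we obtain
\begin{equation}\label{eq:mean}
\E\int hR\dd N=\E\int h\,p^\circ\dd\Lambda_0,\qquad
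\E\int hUR\dd N=\E\int h\,\kappa^\circ p^\circ\dd\Lambda_0.
\end{equation}
By \eqref{eq:Y}, $Y-\psi_0^\top V=g_0+(U-\kappa)\theta_0^\top\ZY+\widetilde\varepsilon$. By \eqref{eq:pVH}, $\E\{H(t)p(t)\}=0$. Therefore
\[
\E\int H(Y-\psi_0^\top V)R\dd N
=\E\int H\{g_0+(\kappa^\circ-\kappa)\theta_0^\top\ZY\}p^\circ\dd\Lambda_0=\Delta.
\]
With $e=Y-\psi_*^\top V$, it follows that $\E\int HeR\dd N=\Delta-W(\psi_*-\psi_0)=0$.

The estimating equation \eqref{eq:EE} can be written as
\begin{equation}\label{eq:key}
\widehat W(\widehat\psi-\psi_*)=\Pn\int\widehat H(Y-\psi_*^\top\widehat V)R\dd N.
\end{equation}
By Section~\ref{sec:stages}, $\widehat H(Y-\psi_*^\top\widehat V)=He+(1+|Y|)\Od(n^{-1/2})$. Since $\Pn T=O_p(1)$, the right side of \eqref{eq:key} is $\Pn\int HeR\dd N+o_p(1)$. This tends to zero by the law of large numbers. As $\widehat W\to W$ and $W$ is nonsingular, $\widehat\psi\to\psi_*$ in probability.\qed

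\subsection{Proof of Theorem~\ref{thm:clt} (Asymptotic Normality)}

Keep one more term of the same expansion:
\[
\widehat H(Y-\psi_*^\top\widehat V)=He+\D(\dot He-H\psi_*^\top\dot V)+(1+|Y|)\Od(n^{-1}).
\]
Let $f(o,x)=\int(\dot He-H\psi_*^\top\dot V)R\dd N$, evaluated on the record $o$, with $x$ as the last argument of $\dot H$ and $\dot V$. Define
\begin{equation}\label{eq:phi}
\phi(x)=\Bigl(\int HeR\dd N\Bigr)(x)+\E f(O,x).
\end{equation}
Substitute the expansion into \eqref{eq:key}, and use $\Pn=P+\D$ and $\E\int HeR\dd N=0$. This gives
\[
\widehat W(\widehat\psi-\psi_*)=\D\phi+\D^2f+\Od(n^{-1}).
\]
The kernel $f(o,x)$ is bounded by $T(o)$ times a polynomial in the two visit counts. Hence $f(O_1,O_2)$, $f(O_1,O_1)$ and $\phi(O)$ are square integrable, and $\D^2f=O_p(n^{-1})$ by Lemma~\ref{lem:moment}. The central limit theorem for $\sqrt n\,\D\phi$ and Slutsky's lemma complete the proof.\qed

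\begin{remark}[Components of $\phi$]
To compare \eqref{eq:phi} with YSM's formula, put $\mathrm d\mathcal A=\E(eR\dd N)/\E p$ and $\mathrm dM=eR\dd N-p\dd\mathcal A$. The proofs of (a) and (c) give
\[
\dot H=\dot V-\{(pH)(x)+\E(\dot pH+p\dot V)\}/\E p.
\]
Hence
\[
\phi(x)=\Bigl(\int H\dd M\Bigr)(x)+\E\int\bigl[\dot V\dd M-H\{\psi_*^\top\dot VR\dd N+\dot p\dd\mathcal A\}\bigr],
\]
where dotted terms are evaluated at $(O,t;x)$. Under the exact rule, \eqref{eq:mean} gives $\mathrm d\mathcal A=g_0\dd\Lambda_0$, so the first term is YSM's $\phi^{(M)}$. The second term is the derivative of the population estimating function in the direction $(\dot p,\dot V)$. It collects their three nuisance terms.
\end{remark}

\section{Proof of Proposition~\ref{prop:ex}}

Let $X$ and $Z$ be independent and uniform on $\{1,2\}$ and $\{-1,1\}$, respectively. Take $\XV=\XO=\ZO=X$ and $\XY=\ZY=Z$, and set
\[
C=\tau=1,\quad\Lambda_0(t)=t,\quad g_0=0,\quad\gamma_0=\delta_0=\beta_0=0,\quad\sigma_0=\alpha_0=\Sigma_{q,0}=\theta_0=1.
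\]
Let the residual random effects and errors be independent standard normal variables, and let $\Xi$ be the closed ball of radius $1/2$ around $\xi_0$.

Here $\nu=1$, so the posterior depends only on $m$. Write $\overline u_m$ for its mean, $\mu_m$ for its mode, and $s_m^2$ for the Laplace variance. The mode increases strictly with $m$. Since $\delta_0=0$, both rules give $\ow=\Phi(k_0)$ at $\xi_0$, where $k_0=X/(1+X^2)^{1/2}$.

\paragraph{The conditions hold.}
Conditions (C1), (C2) and (C5) are immediate, including YSM's bounds on $\ow$. The estimate $e^{\widehat\gamma}$ is the ratio of the mean visit counts in the two groups defined by $X$, so it tends to one. The law of large numbers and monotonicity then give $\sup_t|\widehat\Lambda(t)-t|\to0$ and $\widehat\sigma\to1$. This is all of YSM's (C3).

By the information inequality, $\xi$ maximizes $\ell$ exactly when $k=k_0$ for both values of $X$ and all $m\ge1$. This requires $\alpha+\delta\mu_m>0$ and
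\[
X^{-2}+\Sigma_q+\delta^2s_m^2=(\alpha+\delta\mu_m)^2(X^{-2}+1).
\]
Comparing the two values of $X$ gives $\alpha+\delta\mu_m=1$ for all $m\ge1$, and hence $\xi=\xi_0$. The matrix $-\ell''(\xi_0)$ is a Gram matrix of $\nabla_\xi k=k_0(1,\mu_m,-k_0^2/2)^\top$, with positive weights on $\{m\ge1\}$. The three components are linearly independent there, so (C4) holds with $\xi_*=\xi_0$. The score has all moments by Lemma~\ref{lem:smooth}.

We now have $p=p^\circ=m\Phi(k_0)$, $\kappa=\mu_m$ and $\kappa^\circ=\overline u_m$. Since $Z$ has mean zero and is independent of $(X,m)$, we get $H=V=Z(1,\mu_m)^\top$. Thus $W=\E\{p\,(1,\mu_m)^\top(1,\mu_m)\}$ is positive definite, which is (C6). Using the compensator of $N$ instead would only change the positive weight.

\paragraph{The error does not vanish.}
The function $L'(u)=m-\rho e^u-u$ is strictly concave and strictly decreasing. Its posterior mean is zero, because $\int_{\mathbb R}L'e^L\dd u=0$. Jensen's inequality gives $L'(\overline u_m)>0=L'(\mu_m)$, so $\overline u_m<\mu_m$ for every $m$. By \eqref{eq:Delta}, the first coordinate of $\Delta$ is
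\[
\E\{m\,\Phi(k_0)(\overline u_m-\mu_m)\}<0.
\]
Theorem~\ref{thm:cons} therefore gives $\widehat\psi\to\psi_*\ne\psi_0$.\qed

\end{document}
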